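\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Blind Compressed Sensing Using Sparsifying Transforms:\\
A Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind compressed sensing estimates an image together with a sparse model for its
patches. Ravishankar and Bresler proposed a block coordinate descent algorithm
for this task, and stated a theorem that its accumulation points are critical
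points as well as partial global and partial local minimizers. In this work, we
show that one clause of that theorem is false, and we give a short proof of all
the others. The false clause asserts joint local minimality in the transform and
the sparse codes. It fails for an explicit $2\times2$ image. We prove that it
becomes true when the radius of the transform perturbation may depend on the code
perturbation, and we characterize the points at which it holds as printed. The
convergence proof takes about a page and rests on one inequality for the image
update. It needs no continuity properties of thresholding or of the singular
value decomposition, and no subdifferential calculus.
\end{abstract}

\section{Introduction}\label{sec:intro}

Learned sparse models are widely used to reconstruct images from few
measurements. The optimization problems they lead to are nonconvex, so it matters
what the algorithms can be guaranteed to find. In this work, we revisit the
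guarantee of Ravishankar and Bresler \cite{RB} for transform-based blind
compressed sensing. We first recall the model and the earlier analyses, and then
state our contributions.

\subsection{Sparse Models and Blind Compressed Sensing}

In the transform model \cite{RB13}, a matrix $W$ maps each image patch close to a
sparse vector, which can then be found by thresholding. In blind compressed
sensing (BCS) \cite{GE,RB11}, the sparse model is estimated from the same
measurements as the image. The algorithms of \cite{RB} combine the two ideas.
They minimize a single objective in turn over the transform, the sparse codes,
and the image.

\subsection{Earlier Convergence Guarantees}

The main theorem of \cite{RB} is the first theorem of its Section 4.3. Its proof
has thirteen lemmas and draws on the transform learning analysis in \cite{RB0}.
It passes to the limit in the update formulas along nested subsequences, which
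requires control of the limits of singular vectors and of thresholded matrices.
Guarantees of the same type were later obtained for unions of transforms
\cite{RB16}, synthesis dictionaries \cite{RNF}, and tomography \cite{Ye}. Local
linear convergence of unitary transform learning under a generative model is
proved in \cite{RMN}. We know of no earlier correction of the theorem.

\subsection{Contributions}

The main theorem of \cite{RB} cannot be proved as printed, because its claim of
local minimality in the pair (transform, codes) is false. Section~\ref{sec:ex}
gives a counterexample that can be checked by hand.

We prove every other assertion of the theorem, with no added hypothesis and for
any number of inner iterations. The proof uses a single three-line lemma. It
takes limits of inequalities between objective values, so the update formulas
play no part in it. Two conclusions come out stronger than in \cite{RB}: the
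image increments are square summable, and criticality holds for the Fr\'echet
subdifferential.

For the false clause, we prove a replacement whose radius is sharp up to a factor
of two. We also give a necessary and sufficient condition, and a simple
sufficient one, for the printed version. No result of \cite{RB} or \cite{RB0} is
assumed.

\subsection{Organization}

Sections~\ref{sec:form} and \ref{sec:alg} describe the problems and the
algorithms. Section~\ref{sec:conv} states the convergence results, whose proofs
are in the Appendix. Section~\ref{sec:ex} contains the counterexample, and
Section~\ref{sec:concl} concludes.

\section{Problem Formulations}\label{sec:form}

Let $A\in\C^{m\times p}$ be a sensing matrix and $y\in\C^m$ the measurements. Let
$P_1,\dots,P_N$ extract patches of $n$ pixels from an image $x\in\C^p$, and put
$\cX(x)=[P_1x,\dots,P_Nx]\in\C^{n\times N}$. We write $\|\cdot\|$ for the
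Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and
$\|\cdot\|_0$ for the number of nonzero entries. The real inner product is
$\ip{U}{V}=\re\tr(UV^H)$. As in \cite{RB}, the patches cover the image, so
\begin{equation}\label{eq:cover}
\|\cX(x)\|\ge\|x\|.
\end{equation}

Fix $\nu,\lambda,C>0$ and an integer $1\le s\le nN$. Problem (P1) of \cite{RB} is
to minimize, over $W\in\C^{n\times n}$, $B\in\C^{n\times N}$, and $x\in\C^p$,
\begin{equation}\label{eq:g}
g(W,B,x)=\|W\cX(x)-B\|^2+\nu\|Ax-y\|^2+\lambda Q(W)+\psi(B)+\chi(x).
\end{equation}
Here $Q(W)=\frac12\|W\|^2-\log|\det W|$. The barriers $\psi$ and $\chi$ are zero
when $\|B\|_0\le s$ and $\|x\|\le C$, respectively, and are $+\infty$ otherwise.
Call $W$, $B$, or $x$ \emph{admissible} if $Q(W)$, $\psi(B)$, or $\chi(x)$,
respectively, is finite. Then $g$ is finite exactly on the admissible triples,
and its restriction to them is continuous. In terms of the singular values
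$\alpha_i$ of $W$,
\begin{equation}\label{eq:Q}
Q(W)=\sum_{i=1}^n\left(\tfrac12\alpha_i^2-\log\alpha_i\right).
\end{equation}
Each summand has its minimum $\frac12$ at $\alpha_i=1$, and tends to $+\infty$ as
$\alpha_i\to0$ or $\alpha_i\to\infty$.

There are two variants. In (P2), $\lambda Q(W)$ is replaced by the barrier of the
unitary matrices. In (P3), $\psi(B)$ is replaced by $\eta^2\|B\|_0$ with
$\eta>0$.

\section{Algorithm and Properties}\label{sec:alg}

Iteration $t$ of Algorithm A1 of \cite{RB} starts from
$(W^{t-1},B^{t-1},x^{t-1})$. With the image held fixed, it performs $\hat M\ge1$
times a transform update followed by a sparse coding step, and obtains
$(W^t,B^t)$. One image update then gives $x^t$. Algorithms A2 and A3 do the same
for (P2) and (P3). We check here that each step minimizes the objective exactly
over its block. Below, $X=\cX(x)$ for the current image $x$.

\subsection{Sparse Coding Step}

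If $\|WX\|_0\le s$, the only minimizer of $g(W,\cdot,x)$ is $WX$. Otherwise, the
minimizers are the matrices obtained by keeping $s$ entries of $WX$ of largest
modulus and setting the rest to zero. Algorithms A1 and A2 select one of them.
Algorithm A3 keeps the entries of modulus at least $\eta$, which minimizes its
objective entry by entry.

\subsection{Transform Update Step}\label{sec:W}

Let $L=(XX^H+\frac\lambda2I)^{1/2}$, and let $V\Sigma R^H$ be a singular value
decomposition (SVD) of $L^{-1}XB^H$, with singular values $\sigma_i$. Algorithms
A1 and A3 use the formula of \cite{RB0},
\begin{equation}\label{eq:W}
\hat W=\tfrac12R\left(\Sigma+(\Sigma^2+2\lambda I)^{1/2}\right)V^HL^{-1}.
\end{equation}
To verify its optimality, substitute $W=RYV^HL^{-1}$, and let $r_i$ be the norm
of row $i$ of $Y$. Up to a constant, the objective is
\[
\|Y\|^2-2\ip{Y}{\Sigma}-\lambda\log|\det Y|
\;\ge\;\sum_i\left(r_i^2-2\sigma_ir_i-\lambda\log r_i\right),
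\]
by $\re Y_{ii}\le r_i$ and Hadamard's inequality $|\det Y|\le\prod_ir_i$.
Equality holds for $Y=\operatorname{diag}(r_i)$, and the right side is least
exactly at $r_i=\frac12(\sigma_i+\sqrt{\sigma_i^2+2\lambda})$. This gives
\eqref{eq:W}. If $XB^H$ is nonsingular, equality forces $Y_{ii}=r_i$, so the
minimizer is unique.

Algorithm A2 uses $RV^H$, where now $XB^H=V\Sigma R^H$. This is optimal because
$\ip{RYV^HX}{B}=\ip{Y}{\Sigma}\le\tr\Sigma$ for unitary $Y$.

\subsection{Image Update Step}

The new image is the solution of the constrained least squares problem
$\min_xg(W,B,x)$. The following inequality is our only lemma. With $\Delta=0$, it
also shows that this solution is unique.

\begin{lemma}\label{lem:x}
Let $(W,B,x)$ be admissible, let $x$ minimize $g(W,B,\cdot)$, and put
$E=W\cX(x)-B$. Then, for all $\Delta\in\C^{n\times N}$ and $h\in\C^p$,
\[
g(W,B+\Delta,x+h)\ge g(W,B,x)-2\ip{E}{\Delta}+\|W\cX(h)-\Delta\|^2 .
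\]
\end{lemma}

\begin{proof}
We may assume that the left side is finite. Expanding the squares, it exceeds the
right side by $\ell(h)+\nu\|Ah\|^2$, where
\begin{equation}\label{eq:ell}
\ell(h)=2\ip{E}{W\cX(h)}+2\nu\ip{Ax-y}{Ah}.
\end{equation}
The images $x+\tau h$ with $0\le\tau\le1$ are admissible, and $\ell(h)$ is the
right derivative of $g(W,B,x+\tau h)$ at its minimizer $\tau=0$. Hence
$\ell(h)\ge0$.
\end{proof}

\section{Convergence Results}\label{sec:conv}

The closest general result is due to Tseng \cite[Theorem 4.1]{Tseng}; see also
Grippo and Sciandrone \cite{GS}. It yields coordinatewise minimal cluster points
for exact cyclic descent when the objective is continuous on a compact level set
and all but two blocks have unique minimizers. For $\hat M=1$, this is
essentially part (iii) of Theorem~\ref{thm:main} below.

We do not invoke these results, but the following ideas in our proof are known.
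Comparing an iterate with a fixed competitor and passing to the limit is the
device of \cite{GS,Tseng}. Obtaining summable increments from a strongly convex
block is standard; see Xu and Yin \cite{XY}. That blockwise optimality implies
stationarity when the coupling term is smooth appears in \cite{ABRS,Tseng}. The
expansion in Lemma~\ref{lem:x} and the support argument for part (v) follow
\cite{RB}. The simplification comes from the order of the steps: we bound the
image increments first, and then treat all three blocks by the same comparison.

\subsection{Preliminaries}

Regard $z=(W,B,x)$ as a real vector, and let $g(z)$ be finite. Then zero belongs
to the Fr\'echet subdifferential $\hat\partial g(z)$ if
$g(z+d)\ge g(z)-o(\|d\|)$ as $d\to0$. The point $z$ is \emph{critical} if zero
belongs to the limiting subdifferential $\partial g(z)$, which contains
$\hat\partial g(z)$ by definition \cite{RW}.

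\subsection{Notations}

Write $g^t=g(W^t,B^t,x^t)$. As in the proof in \cite{RB}, we assume
$g^0<\infty$.\footnote{The algorithm does not use $W^0$. If $W^0$ is singular,
then $g^1<\infty$, and one can start the analysis at $t=1$.} For an accumulation
point $(W,B,x)$, put $X=\cX(x)$ and $E=WX-B$, and let $\rho$ be the $s$th largest
modulus among the entries of $WX$. With
$\|\Delta\|_\infty=\max_{i,j}|\Delta_{ij}|$, the two regions of \cite{RB} are
\[
R_1=\{\Delta:\ip{E}{\Delta}\le0\},\qquad R_2=\{\Delta:\|\Delta\|_\infty<\rho\}.
\]
We write $D,\Delta,h$ for the perturbations called $dW,\Delta B,\tilde\Delta x$
there.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
The iterates of Algorithm A1 have the following properties.
\begin{enumerate}[\rm(i)]
\item The sequence $g^t$ is nonincreasing and has a finite limit $g^*$. The
iterates are bounded, and $g=g^*$ at each of their accumulation points.
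\item $\sum_t\|x^t-x^{t-1}\|^2<\infty$. In particular, $\|x^t-x^{t-1}\|\to0$.
\end{enumerate}
Moreover, every accumulation point $(W,B,x)$ satisfies the following.
\begin{enumerate}[\rm(i)]\setcounter{enumi}{2}
\item Each of $W$, $B$, and $x$ is a global minimizer of $g$ when the other two
are held fixed.
\item $0\in\hat\partial g(W,B,x)$. In particular, $(W,B,x)$ is a critical point.
\item For all $\Delta\in R_1\cup R_2$ and all $h$,
\begin{equation}\label{eq:Bx}
g(W,B+\Delta,x+h)\ge g^*.
\end{equation}
\item For all $\Delta\in R_1\cup R_2$ and all $D$ such that $\Delta=0$ or
$2\|DX\|\le\|\Delta\|$,
\begin{equation}\label{eq:WB}
g(W+D,B+\Delta,x)\ge g^*.
\end{equation}
\item If $\|WX\|_0\le s$, then \eqref{eq:Bx} and \eqref{eq:WB} hold for all $D$,
$\Delta$, and $h$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains every assertion of the main theorem of \cite{RB}
except the following one, in the case $\|WX\|_0>s$.
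\begin{quote}
(U)\quad There is an $\epsilon'>0$ such that \eqref{eq:WB} holds for all
$\|D\|\le\epsilon'$ and all $\Delta\in R_1\cup R_2$.
\end{quote}
Part (vi) is this statement with the quantifiers exchanged: each
$\Delta\in R_1\cup R_2$ has its own positive radius. The exchange cannot be
avoided.

\begin{proposition}\label{prop:false}
There is an instance of {\rm(P1)} and an initialization for which Algorithm A1
produces a constant sequence whose value violates {\rm(U)}. In this instance,
part {\rm(vi)} also fails if its factor $2$ is replaced by any positive number
less than $1$.
\end{proposition}

The next result determines when (U) does hold.

\begin{proposition}\label{prop:char}
Let $(W,B,x)$ be an accumulation point of Algorithm A1 with $\|WX\|_0>s$. Let $S$
be the support of $B$, and put
\[
F(W')=\lambda Q(W')+\sum_{(i,j)\notin S}|(W'X)_{ij}|^2 .
\]
Then {\rm(U)} holds if and only if $W$ is a local minimizer of $F$. In
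particular, it holds if
\begin{equation}\label{eq:cert}
M_i:=\frac\lambda2I+\sum_{j:\,(i,j)\notin S}(P_jx)(P_jx)^H
\;\succeq\;\frac\lambda2(W^HW)^{-1}\qquad(1\le i\le n).
\end{equation}
\end{proposition}

Condition \eqref{eq:cert} is a semidefinite certificate, similar in form to the
optimality conditions of quantum detection theory \cite{YKL}. Finally, the proof
of Theorem~\ref{thm:main} also covers the other two algorithms.

\begin{theorem}\label{thm:var}
Theorem~\ref{thm:main} holds for Algorithm A2 and the objective of {\rm(P2)}.
Parts {\rm(i)--(vi)} hold for Algorithm A3 and the objective of {\rm(P3)}, with
$R_1\cup R_2$ replaced by $\{\Delta:\|\Delta\|_\infty<\eta/2\}$.
\end{theorem}

\section{A Counterexample}\label{sec:ex}

This section proves Proposition~\ref{prop:false}.

\subsection{Framework}

Take a $2\times2$ image and all four of its $2\times2$ patches, with wrap-around.
Thus $n=N=p=4$ and
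\[
\cX(h)=\begin{pmatrix}
h_1&h_2&h_3&h_4\\ h_2&h_1&h_4&h_3\\ h_3&h_4&h_1&h_2\\ h_4&h_3&h_2&h_1
\end{pmatrix}.
\]
Set $A=(0,1,1,1)$, $y=-6$, $\nu=1$, $\lambda=18$, $s=12$, and $C=9$. Let $\one$
be the all-ones vector and $J=\one\one^T$. Initialize the algorithm at
\[
W=\tfrac12(I-J),\qquad B=3(I-J),\qquad x=(8,-1,-1,-1)^T .
\]
This triple is admissible. Since $J^2=4J$, we have
\[
X=9I-J,\qquad WX=\tfrac92I-3J,\qquad E=\tfrac32I .
\]

\subsection{Convergence Behavior}

We check that no step moves this point.

\emph{Transform update.} All the matrices involved are real symmetric, and act as
scalars on $\one^\perp$ and on the span of $\one$. On these two spaces, $XB^H$
has eigenvalues $27$ and $-45$, and $L^2=X^2+9I$ has eigenvalues $90$ and $34$.
So the update is unique, and by \eqref{eq:W} its eigenvalues are
\[
\frac{27+\sqrt{27^2+36\cdot90}}{2\cdot90}=\frac12,\qquad
-\frac{45+\sqrt{45^2+36\cdot34}}{2\cdot34}=-\frac32 .
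\]
These are the eigenvalues of $W$ on the same spaces, so the update returns $W$.

\emph{Sparse coding.} The twelve off-diagonal entries of $WX$ equal $-3$, and the
diagonal entries equal $\frac32$. The step therefore returns $B$, with no ties,
and $\rho=3$.

\emph{Image update.} We have $\tr(W\cX(h))=-2Ah$ and $Ax-y=3$. The derivative
\eqref{eq:ell} is thus $\ell(h)=-6\re(Ah)+6\re(Ah)=0$ for every $h$. By
convexity, $x$ is the minimizer.

Hence the iterates are constant for every $\hat M$, and $g^*=g(W,B,x)$.

\subsection{Failure of Local Minimality}

Let $U\ne I$ be a real orthogonal matrix with $U\one=\one$ and
$U_{ii}\ge\frac23$ for all $i$. Small rotations of a plane in $\one^\perp$ give
such matrices arbitrarily close to $I$. We have $Q(UW)=Q(W)$ and
$UWX=\frac92U-3J$. Let $B_U$ be the off-diagonal part of $UWX$, so that
$\|B_U\|_0\le12$. Then
\[
g(UW,B_U,x)-g^*=\sum_{i=1}^4\left(\tfrac92U_{ii}-3\right)^2-9<0,
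\]
because the numbers $\frac92U_{ii}-3$ lie in $[0,\frac32]$ and are not all equal
to $\frac32$.

Put $D=UW-W$ and $\Delta=B_U-B$. Since $\Delta$ has zero diagonal,
$\ip{E}{\Delta}=0$. Both $D$ and $\Delta$ tend to zero as $U\to I$, so eventually
$\Delta\in R_1\cap R_2$. Thus (U) fails for every $\epsilon'>0$.

Moreover, $DX=\frac92(U-I)$, and $\Delta$ is the off-diagonal part of $DX$. The
diagonal of $U-I$ is of second order, since $1-U_{ii}=\frac12\|(U-I)e_i\|^2$.
Hence $\|DX\|/\|\Delta\|\to1$ as $U\to I$, which proves the second assertion of
Proposition~\ref{prop:false}.\qed

\subsection{Comparison to Earlier Claims}

The proof of (U) in \cite{RB} relies on the bound
$g(W+D,B+\Delta,x)\ge g^*-2\ip{E}{\Delta}$ for small $D$, for which it refers to
the proof of Lemma 9 of \cite{RB0}. The example violates this bound. The
underlying obstacle is that $-\log|\det W|$ does not lie above its tangent
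planes, even locally. If $K$ generates a plane rotation, then
$-\log|\det(I+\theta K)|=-\log(1+\theta^2)$.

With $\eta=2$, the same point and perturbations refute the analogue of (U) stated
in \cite{RB} for Algorithm A3. The example is real, and $B$ has three nonzeros in
each column. It therefore also gives a fixed point that is not a local minimizer
for the sparsity-constrained transform learning problem of \cite{RB0}, with
training data $X$.

\section{Conclusions}\label{sec:concl}

The convergence of transform-based BCS to critical points and blockwise global
minimizers follows from exact block minimization and one inequality for the image
update. The same inequality gives joint local minimality in the codes and the
image. Joint local minimality in the transform and the codes can fail, although
it holds when the transformed patches are exactly sparse or when \eqref{eq:cert}
is satisfied. Our counterexample is initialized at a saddle point. We leave open
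whether such points are avoided from almost every initialization.

\appendix
\section{Convergence Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We prove the parts in the order stated.

\medskip\noindent\emph{(i) Objective values and boundedness.}
No step increases $g$, and $g\ge0$. So $g^t$ decreases to a finite limit $g^*$.
Since $\lambda Q(W^t)\le g^0$, formula \eqref{eq:Q} confines the singular values
of all the $W^t$ to an interval $[a,b]\subset(0,\infty)$. Also,
\[
\|x^t\|\le C,\qquad\|B^t\|_0\le s,\qquad\|W^t\cX(x^t)-B^t\|^2\le g^0 .
\]
Together, these conditions define a compact set of admissible triples, and $g$ is
continuous on it. Hence the iterates are bounded, and $g=g^*$ at every
accumulation point.

\medskip\noindent\emph{(ii) Image increments.}
Apply Lemma~\ref{lem:x} at $(W^t,B^t,x^t)$ with $\Delta=0$ and $h=x^{t-1}-x^t$.
By \eqref{eq:cover},
\[
a^2\|x^t-x^{t-1}\|^2\le\|W^t\cX(h)\|^2\le g(W^t,B^t,x^{t-1})-g^t\le g^{t-1}-g^t .
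\]
The right side has the finite sum $g^0-g^*$.

\medskip\noindent\emph{(iii) Partial global optimality.}
Fix admissible $W'$, $B'$, and $x'$. For every $t\ge1$,
\[
g^*\le g(W',B^t,x^t),\qquad g^*\le g(W^t,B',x^{t-1}),\qquad g^*\le g(W^t,B^t,x').
\]
Indeed, each right side is at least the value attained by a step of the
algorithm, and all such values are at least $g^*$. The three steps are the first
transform update of iteration $t+1$, the last sparse coding step of iteration
$t$, and the image update of iteration $t$. Now let $t\to\infty$ along a
subsequence on which $(W^t,B^t,x^t)\to(W,B,x)$. By (ii), $x^{t-1}\to x$ as well.
Continuity shows that $g(W',B,x)$, $g(W,B',x)$, and $g(W,B,x')$ are all at least
$g^*=g(W,B,x)$. Inadmissible competitors have value $+\infty$.

\medskip\noindent\emph{(iv) Criticality.}
The first term of \eqref{eq:g} is a polynomial in the real coordinates, and each
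other term involves only one block. So, for small $d=(D,\Delta,h)$ such that the
left side is finite,
\begin{align*}
g(W+D,B+\Delta,x+h)-g^*={}&[g(W+D,B,x)-g^*]+[g(W,B+\Delta,x)-g^*]\\
&+[g(W,B,x+h)-g^*]+O(\|d\|^2).
\end{align*}
The brackets are nonnegative by (iii). Hence $0\in\hat\partial g(W,B,x)$.

\medskip\noindent\emph{(v) Perturbing the codes and the image.}
In this part and the next, we may assume that the perturbed triple is admissible.
We claim that then
\begin{equation}\label{eq:sign}
\ip{E}{\Delta}\le0\qquad\text{for }\Delta\in R_1\cup R_2 .
\end{equation}
Only $\Delta\in R_2$ needs proof. By (iii), $B$ is a best $s$-sparse
approximation of $WX$. So either $E=0$, or $B$ has exactly $s$ nonzero entries,
each of modulus at least $\rho$, and $E$ vanishes at their positions. In the
second case, $\Delta$ cannot cancel any of these entries. Since
$\|B+\Delta\|_0\le s$, it vanishes at all other positions, and
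$\ip{E}{\Delta}=0$. This proves \eqref{eq:sign}. By (iii), Lemma~\ref{lem:x}
applies at $(W,B,x)$, and it gives \eqref{eq:Bx}.

\medskip\noindent\emph{(vi) Perturbing the transform and the codes.}
Expanding in $\Delta$, and using (iii) and \eqref{eq:sign}, we get
\begin{align*}
g(W+D,B+\Delta,x)&=g(W+D,B,x)-2\ip{E+DX}{\Delta}+\|\Delta\|^2\\
&\ge g^*+\|\Delta\|\,\bigl(\|\Delta\|-2\|DX\|\bigr).
\end{align*}

\medskip\noindent\emph{(vii) The exactly sparse case.}
Here $E=0$, so $R_1$ is the whole space and (v) gives \eqref{eq:Bx}. By (iii),
$W$ minimizes $W'\mapsto\|(W'-W)X\|^2+\lambda Q(W')$. Hence
$\nabla Q(W)=W-W^{-H}=0$, so $W$ is unitary and minimizes $Q$. Every term of
\eqref{eq:g} that involves $W$ or $B$ is therefore at its least possible value,
which gives \eqref{eq:WB}.\qed

\subsection{Proof of Proposition \ref{prop:char}}

Here $\rho>0$ and $X\ne0$. Since $B$ agrees with $WX$ on $S$,
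\[
\min_{\operatorname{supp}\Delta\subset S}g(W',B+\Delta,x)=g^*+F(W')-F(W).
\]
Every $\Delta$ supported in $S$ lies in $R_1$. So (U) implies that $W$ is a local
minimizer of $F$. Conversely, if $W$ is such a minimizer, the display gives
\eqref{eq:WB} for all $\Delta$ supported in $S$ and all $D$ in a fixed ball. Any
other $\Delta\in R_1\cup R_2$ with $B+\Delta$ admissible must cancel an entry of
$B$, so $\|\Delta\|\ge\rho$. Theorem~\ref{thm:main}(vi) covers these $\Delta$
whenever $\|D\|\le\rho/(2\|X\|_2)$. This proves (U).

Now assume \eqref{eq:cert}, and let $w_i'$ be the rows of $W'$. By \eqref{eq:Q},
\begin{align*}
F(W')&=\sum_iw_i'M_i(w_i')^H-\lambda\log|\det W'|\\
&\ge\lambda Q(W'W^{-1})-\lambda\log|\det W|
\;\ge\;\tfrac{\lambda n}{2}-\lambda\log|\det W| .
\end{align*}
By Theorem~\ref{thm:main}(iii), the derivative of $g(\tau W,B,x)$ vanishes at
$\tau=1$. As $\ip{E}{WX}=\|E\|^2$, this says that
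$\|E\|^2+\frac\lambda2\|W\|^2=\frac{\lambda n}2$. The lower bound above thus
equals $F(W)$, and $W$ minimizes $F$ globally.\qed

\subsection{Proof of Theorem \ref{thm:var}}

For Algorithm A2, call $W$ admissible if it is unitary. Lemma~\ref{lem:x} and
the proofs of (i)--(vi) then apply with $a=b=1$. In (vii), the barrier and the
residual $E$ both vanish, so the conclusion is immediate.

For Algorithm A3, every $B$ is admissible. For $t\ge1$, $B^t$ lies in the closed
set of matrices whose nonzero entries have modulus at least $\eta$. On this set,
$\|\cdot\|_0$ is locally constant. The limits in (i) and (iii) involve only $B^t$
or a fixed $B'$, so they remain valid, and (ii) and (iv) are unchanged.

The right sides of Lemma~\ref{lem:x} and of the identity in (vi) gain the term
$\eta^2(\|B+\Delta\|_0-\|B\|_0)$. It thus suffices to replace \eqref{eq:sign} by
\[
2\ip{E}{\Delta}\le\eta^2\bigl(\|B+\Delta\|_0-\|B\|_0\bigr)
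\qquad\text{for }\|\Delta\|_\infty<\eta/2 .
\]
By (iii), $E_{ij}=0$ and $|B_{ij}|\ge\eta$ on the support of $B$, while
$|E_{ij}|\le\eta$ off it. So $\Delta$ cancels no entry of $B$. Each new nonzero
entry adds $\eta^2$ to the right side and at most $\eta^2$ to the left.\qed

\end{document}
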